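# The Switching Cost of Optimism in Stochastic Bandits: Noise Makes UCB Lazy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often UCB changes arm. When changes are costly, optimistic algorithms are usually rebuilt with blocks or delayed updates, because the available bounds allow the original algorithms to switch a linear number of times. We show that reward noise already prevents this. Unmodified UCB makes $O(\sqrt{KT\log T})$ switches in expectation, and $O(\sum_a \log T/\Delta_a)$ if the best arm is unique, so its regret bounds keep their order under switching costs. We prove a lower bound of matching order on every instance, and show that Gaussian Thompson Sampling can switch linearly often. The upper bound extends to MOSS, which remains minimax optimal, and to KL-UCB. We further show that LinUCB has path length $\tilde O(T^{3/4})$ on every action set, with an analogous bound for GP-UCB, and that it makes $\tilde O(\sqrt T)$ switches on a fixed finite set.

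## 1 Introduction

In a stochastic bandit, a learner pulls one of $K$ arms at each round and observes a random reward from that arm. The *regret* ${\rm Reg}(T)$ is the mean reward lost over $T$ rounds relative to the best arm. Optimistic algorithms keep it small by pulling the arm with the largest upper confidence bound. Examples are UCB (Auer et al., 2002), MOSS (Audibert and Bubeck, 2009), KL-UCB (Garivier and Cappé, 2011), LinUCB (Abbasi-Yadkori et al., 2011) and GP-UCB (Srinivas et al., 2010).

In many applications, changing arm has a price $c$: a machine must be reconfigured, or a sensor moved. The loss then becomes
$${\rm Reg}(T)+c\,{\rm Sw}(T),\qquad {\rm Sw}(T):=\#\{2\le t\le T: A_t\neq A_{t-1}\},$$
where $A_t$ is the arm pulled at round $t$. Since Agrawal et al. (1988), the standard response has been to redesign the algorithm. One pulls arms in growing blocks (UCB2 of Auer et al., 2002), updates rarely (Abbasi-Yadkori et al., 2011), or eliminates arms in batches, which needs only $O(K\log\log T)$ switches (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019).

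This leaves a basic question open. *How often do the original algorithms switch, and do their guarantees survive switching costs?*

The only general bound we know is twice the number of pulls outside one best arm. For UCB it gives $O(\sum_a\log T/\Delta_a^2)$, where $\Delta_a$ is the gap of arm $a$, and it is linear in $T$ in the worst case. A simple example suggests that nothing better holds. If two arms return the same constant reward, UCB always pulls a least sampled arm, so it switches at least $\lfloor T/2\rfloor$ times. Ortner (2010) uses an example of this kind to motivate episodes in reinforcement learning. We show that the example depends on the absence of noise.

### 1.1 Our Contributions

Theorem 1 bounds the number of times a noisy score can take the lead, in terms of the total drift acting against it. For an optimistic algorithm, this drift is a sum of confidence widths, which is also the quantity that bounds the regret. The table lists the consequences, for a fixed noise level.

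| Algorithm | Setting | Expected number of switches | Result |
|---|---|---|---|
| UCB | worst case | $\Theta(\sqrt{KT\log T})$ | Theorems 3, 5 |
| UCB | unique best arm, $T\to\infty$ | $\Theta(\sum_a\log T/\Delta_a)$ | Theorems 3, 5 |
| Gaussian Thompson Sampling | two equal means | $\Theta(T)$ | Proposition 6 |
| MOSS | worst case | $O(\sqrt{KT})$ | Example 8 |
| KL-UCB, known horizon | worst case | $O(\sqrt{KT\log T})$ | Example 9 |
| LinUCB | fixed finite set | $\tilde O(\sqrt T)$ | Theorem 10 |
| LinUCB | any separated set in $\mathbb R^d$ | $\tilde O(d^{4/3}T^{2/3})$ | Theorem 10 |

Theorem 10 also bounds the path length of LinUCB and GP-UCB on arbitrary action sets. To our knowledge, no sublinear bound uniform in the means was known for any of these optimistic algorithms. Algorithms designed for switching costs still switch far less. Our results show that, for a constant price per switch, the redesign is not needed to preserve the regret rates of UCB and MOSS.

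The closest earlier work is Boone (2023). For two Bernoulli arms with a fixed gap and $t\to\infty$, it shows that the difference of the indexes behaves like a random walk with negative drift while the bad arm is pulled. Index policies therefore explore in bursts, whereas the bad pulls of Thompson Sampling are eventually isolated. We use this comparison with a random walk as well. Here it has to hold in finite time, for vanishing gaps, and for many arms whose estimates may be correlated.

With full information, Devroye et al. (2013) showed that perturbing cumulative losses by random walks makes the leader change $O(\sqrt T)$ times. Adversarial bandits admit no counterpart with $\sqrt T$ regret (Dekel et al., 2014). Kalvit and Zeevi (2021) and Han (2026) describe the pull counts of UCB and Thompson Sampling on tied arms.

## 2 Preliminaries

Until Section 6, there are $K\ge2$ arms and $T\ge K$ rounds. Each arm yields i.i.d. rewards in $[0,1]$, and $R_t$ is the reward at round $t$. For the analysis, we label the arms so that their means satisfy $\mu_1\ge\dots\ge\mu_K$. We set $\Delta_a:=\mu_1-\mu_a$ and ${\rm Reg}(T):=\sum_{t\le T}\Delta_{A_t}$.

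Before round $t$, arm $a$ has been pulled $N_a(t)$ times, with total reward $S_a(t)$ and average reward $\hat\mu_a(t)$. Its final count is $n_a:=N_a(T+1)$. An index policy pulls each arm once, and afterwards pulls an arm of largest index $I_a(t)$, with any tie-breaking rule. The $\sigma$-field $\mathcal F_t$ contains everything up to the choice of $A_t$, but not $R_t$. We write $x^+:=\max(x,0)$ and $x^-:=\max(-x,0)$.

The *noise level* of arm $a$ is
$$\kappa_a:=\mathbb E(X-\mu_a)^-=\tfrac12\mathbb E|X-\mu_a|,$$
where $X$ is a reward from that arm. We have ${\rm Var}(X)\le\kappa_a\le1/4$, and $\kappa_a=\mu_a(1-\mu_a)$ for a Bernoulli arm. We assume that $\kappa:=\min_{a\ge2}\kappa_a>0$. The algorithms do not know $\kappa$.

## 3 Noisy Leads and the Number of Switches

Suppose that an arm has just taken the lead, and that this lead then evolves like a random walk with drift $-d$. By Wald's identity, the arm keeps the lead for at least $\kappa/d$ rounds on average. We therefore expect about $\sum_t d_t/\kappa$ changes of leader at most. This section proves such a bound when the drift $d_t$ is random and depends on the past.

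### 3.1 Counting Entries

Consider a finite range of consecutive rounds ending at $T$, and a filtration $(\mathcal F_t)$. Let $\mathcal P$ and $\mathcal Q$ be disjoint random sets of rounds, with $\{t\in\mathcal P\}$ and $\{t\in\mathcal Q\}$ in $\mathcal F_t$. They stand for the rounds of an arm and the rounds of its rivals. A round $t\in\mathcal P$ is an *entry* if the latest earlier round of $\mathcal P\cup\mathcal Q$ belongs to $\mathcal Q$, or if there is no such round.

**Theorem 1.** *Let $G_t$ and $d_t\ge0$ be $\mathcal F_t$-measurable, with $d_t$ integrable. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable and square integrable, with $\mathbb E[\xi_t|\mathcal F_t]=0$. Assume that:*

*(i) $G_t\ge0$ for $t\in\mathcal P$, and $G_t\le0$ for $t\in\mathcal Q$;*

*(ii) $G_{t+1}\ge G_t+\xi_t-d_t$ whenever $G_t\ge0$ and $t\notin\mathcal Q$.*

*Then*
$$\mathbb E\sum_{t\text{ entry}}\mathbb E[\xi_t^-|\mathcal F_t]\le\mathbb E\sum_t d_t+\Big(\mathbb E\sum_t\xi_t^2\Big)^{1/2}.$$

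**Proof.** We compare $G$ with a reflected walk $Z$, given by the recursion of Lindley (1952). Start from $Z=0$. Let $\chi_t:=1$ if $Z_t>0$ or $t\in\mathcal P$, and $\chi_t:=0$ otherwise. Set
$$Z_{t+1}:=\big(Z_t+\chi_t(\xi_t-d_t)\big)^+.$$

We check by induction that $Z_t\le G_t^+$. If $\chi_t=0$, then $Z_{t+1}=0$. If $\chi_t=1$, the induction hypothesis and (i) give $G_t\ge Z_t\ge0$ and $t\notin\mathcal Q$. Then (ii) gives $Z_{t+1}\le G_{t+1}^+$.

It follows that $Z$ vanishes on $\mathcal Q$, and remains zero until the next round of $\mathcal P$. So $Z_t=0$ at every entry. Now write
$$Z_{t+1}-Z_t=\chi_t(\xi_t-d_t)+\big(Z_t+\chi_t(\xi_t-d_t)\big)^-.$$
The last term is nonnegative, and at an entry it is at least $\xi_t^-$. Summing and taking expectations bounds the left side of the claim by $\mathbb E\sum_td_t+\mathbb EZ_{T+1}$. Finally, $Z_{t+1}^2\le(Z_t+\chi_t\xi_t)^2$, so $\mathbb EZ_{T+1}^2\le\mathbb E\sum_t\xi_t^2$. ∎

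### 3.2 From Entries to Switches

The index of a very bad arm can grow quickly with time, so counting it as a rival would create too much drift. We avoid this by letting each arm compete only with better arms. For $a\ge2$, let ${\rm Ent}_a$ be the number of entries for
$$\mathcal P=\{K<t\le T:A_t=a\},\qquad\mathcal Q=\{K<t\le T:A_t<a\}.\tag{1}$$

**Lemma 2.** *For every index policy, ${\rm Sw}(T)\le2\sum_{a\ge2}(1+{\rm Ent}_a)$.*

**Proof.** Delete from $A_1,\dots,A_T$ all labels larger than $a$, and call a maximal string of $a$'s in the remaining sequence an *$a$-run*. One $a$-run starts in the first $K$ rounds, and every other one starts at an entry. A switch between arms $a$ and $b<a$, in either direction, is the beginning or the end of an $a$-run. Each run accounts for at most two switches. ∎

## 4 The Lazy Behavior of UCB

UCB uses the index
$$I_a(t):=\hat\mu_a(t)+\frac{\beta_t}{\sqrt{N_a(t)}},\qquad\beta_t:=\sqrt{2\log t}.$$

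### 4.1 The Number of Switches of UCB

An arm that is pulled $n$ times is responsible for only about $\sqrt{n\log T}$ switches.

**Theorem 3.** *For every instance and every $T\ge K$, UCB satisfies*
$$\mathbb E\,{\rm Sw}(T)\le88\sum_{a\ge2}\frac{\sqrt{\mathbb E[n_a]\log(T+1)}}{\kappa_a}.$$

**Proof.** Fix $a\ge2$ and write $\beta:=\beta_{T+1}\ge1$. We apply Theorem 1 to the sets (1).

**(STEP 1)** Let $C_t:=\max_{b<a}I_b(t)$ and $W_t:=\max_{b<a}N_b(t)^{-1/2}$. Define $\xi_t:=\mathbf 1(A_t=a)(R_t-\mu_a)$ and
$$G_t:=N_a(t)\big(I_a(t)-C_t\big)=S_a(t)+\beta_t\sqrt{N_a(t)}-N_a(t)C_t.$$
Condition (i) holds by the definition of the policy. Since $\beta_t\sqrt{N_a(t)}$ is nondecreasing,
$$G_{t+1}-G_t\ge\mathbf 1(A_t=a)(R_t-C_t)-N_a(t+1)(C_{t+1}-C_t).$$
If $t\notin\mathcal Q$, no rival is pulled, so $C_{t+1}-C_t\le(\beta_{t+1}-\beta_t)W_t$. If $G_t\ge0$, then $C_t\le I_a(t)$. Hence (ii) holds with
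$$d_t:=\mathbf 1(A_t=a)\big(I_a(t)-\mu_a\big)^++\mathbf 1(G_t\ge0)\,N_a(t+1)(\beta_{t+1}-\beta_t)W_t.$$

**(STEP 2)** Let $q:=\sqrt3/2$, and let $E_t$ be the event that $|\hat\mu_b(t)-\mu_b|\le q\beta_t/\sqrt{N_b(t)}$ for all arms $b$. Hoeffding's inequality and a union bound over arms and counts give $\Pr(E_t^c)\le2Kt^{-2}$. Thus $\sum_{t>K}\Pr(E_t^c)\le2$.

On $E_t\cap\{G_t\ge0\}$, every $b<a$ has $\mu_b\ge\mu_a$ and $I_b(t)\le I_a(t)$, so
$$\frac{(1-q)\beta_t}{\sqrt{N_b(t)}}\le I_b(t)-\mu_b\le I_a(t)-\mu_a\le\frac{(1+q)\beta_t}{\sqrt{N_a(t)}}.$$
This gives $W_t\le14/\sqrt{N_a(t)}$, and therefore $N_a(t+1)W_t\le20\sqrt{n_a}$. Summing over the rounds where $E_t$ holds,
$$\sum_t\mathbf 1(E_t)\,d_t\le\sum_{n<n_a}\frac{2\beta}{\sqrt n}+20\beta\sqrt{n_a}\le24\beta\sqrt{n_a}.$$
On $E_t^c$, the bound $\beta_{t+1}-\beta_t\le1/(t\beta_t)$ gives $d_t\le2+\beta\le3\beta$. Altogether, $\mathbb E\sum_td_t\le30\beta\sqrt{\mathbb En_a}$.

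**(STEP 3)** At an entry, $\mathbb E[\xi_t^-|\mathcal F_t]=\kappa_a$. Moreover $\mathbb E\sum_t\xi_t^2\le\mathbb En_a/4$ and $\kappa_a\le1/4$. Theorem 1 yields $\kappa_a\mathbb E[1+{\rm Ent}_a]\le31\beta\sqrt{\mathbb En_a}$. We conclude with Lemma 2, since $62\sqrt2<88$. ∎

We have $\sum_an_a=T$, and Auer et al. (2002, Theorem 1) prove that $\mathbb En_a\le8\log T/\Delta_a^2+1+\pi^2/3$ when $\Delta_a>0$. This gives the following.

**Corollary 4.** *UCB satisfies $\mathbb E\,{\rm Sw}(T)\le88\sqrt{KT\log(T+1)}/\kappa$. If the best arm is unique, then also $\mathbb E\,{\rm Sw}(T)\le C\sum_{a\ge2}\log T/(\kappa_a\Delta_a)$ for an absolute constant $C$.*

A price $c$ per switch thus multiplies both classical regret bounds of UCB by $O(1+c/\kappa)$. The noise can also be supplied by the learner. Feeding UCB a Bernoulli variable of mean $(1+2R_t)/4$ in place of $R_t$ halves the gaps and ensures $\kappa\ge3/16$ on every instance.

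### 4.2 A Matching Lower Bound

Let $m$ be the number of optimal arms. Set $\bar n_a(T):=T/m$ if $\Delta_a=0$, and $\bar n_a(T):=2\log T/\Delta_a^2$ otherwise. Define
$$\Psi(T):=\sum_{a\ge2}\sqrt{\bar n_a(T)\log T}.$$

**Theorem 5.** *On every instance with $\kappa>0$, UCB satisfies*
$$\frac1{10\mu_1}\le\liminf_{T\to\infty}\frac{\mathbb E\,{\rm Sw}(T)}{\Psi(T)}\le\limsup_{T\to\infty}\frac{\mathbb E\,{\rm Sw}(T)}{\Psi(T)}\le\frac{176}\kappa.$$
*The lower bound also holds almost surely, without the expectation.*

The proof is in Appendix A. The idea is that doubling the count of an arm to $n$ lowers its index by about $\sqrt{\log T/n}$, while a single run can account for a decrease of only $O(1/n)$.

When all means are equal, $\Psi(T)=(K-1)\sqrt{T\log T/K}$, so both rates of Corollary 4 are attained. For Bernoulli arms with $\mu_1/2\le\mu_K\le\mu_1\le3/4$, we have $\kappa\ge\mu_1/8$. The two sides then agree up to an absolute constant, so the factor $1/\kappa$ is necessary as well.

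### 4.3 Comparison with Thompson Sampling

Noise does not have the same effect on posterior sampling. Gaussian Thompson Sampling pulls each arm once, and then pulls the arm with the largest independent draw from $\mathcal N(\hat\mu_a(t),1/N_a(t))$.

**Proposition 6.** *There is an absolute constant $c_0>0$ such that Gaussian Thompson Sampling has $\mathbb E\,{\rm Sw}(T)\ge c_0T$ for all $T\ge4$, on any two arms with equal means.*

The proof is in Appendix B.

## 5 Other Index Policies

We now consider indexes $I_a(t)=I(S_a(t),N_a(t))$, where the function $I$ may depend on $K$ and $T$ but not on the current round. We assume the following, for some nonnegative sequences $(e_n)$ and $(b_n)$.

**(A1)** (Monotonicity) *On $[0,\infty)$, the map $s\mapsto I(s,n)$ is nonnegative, continuous, strictly increasing and unbounded.*

**(A2)** (Persistence) *If $I(s,n)\ge y\ge0$, then $I(s+y+e_n,n+1)\ge y$.*

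**(A3)** (Width) *$I(s,n)\le s/n+b_n$.*

Condition (A2) says that, up to the slack $e_n$, a reward of $y$ keeps the index at or above the level $y$.

**Theorem 7.** *Under (A1–3),*
$$\mathbb E\,{\rm Sw}(T)\le\frac1\kappa\Big(5\sqrt{KT}+2\,\mathbb E\sum_a\sum_{n<n_a}(b_n+e_n)\Big).$$

**Proof.** Let $s_n(y):=\min\{s\ge0:I(s,n)\ge y\}$. Fix $a\ge2$, keep $C_t$ and $\xi_t$ from the proof of Theorem 3, and set
$$G_t:=S_a(t)-s_{N_a(t)}(C_t).$$
Condition (i) follows from (A1). The level $C_t$ does not move outside $\mathcal Q$, and (A2) gives $s_{n+1}(y)\le s_n(y)+y+e_n$. When $A_t=a$, we also have $C_t\le I_a(t)$. By (A3), condition (ii) holds with
$$d_t:=\mathbf 1(A_t=a)\Big((\hat\mu_a(t)-\mu_a)^++b_{N_a(t)}+e_{N_a(t)}\Big).$$

Let $\hat\mu_{a,n}$ be the average of the first $n$ rewards of arm $a$. For $\epsilon>0$, Hoeffding's inequality gives
$$\sum_{n\ge1}\mathbb E(\hat\mu_{a,n}-\mu_a-\epsilon)^+\le\int_\epsilon^\infty\sum_{n\ge1}e^{-2nx^2}\,dx\le\frac1{2\epsilon}.$$
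Summed over arms and rounds, the first term of $d_t$ therefore has expectation at most $T\epsilon+K/(2\epsilon)$. This equals $\sqrt{2KT}$ for the best $\epsilon$. Since $\sum_a\sqrt{\mathbb En_a/4}\le\frac12\sqrt{KT}$ and $\kappa K\le\frac14\sqrt{KT}$, Theorem 1 gives
$$\kappa\sum_{a\ge2}\mathbb E[1+{\rm Ent}_a]\le\big(\sqrt2+\tfrac34\big)\sqrt{KT}+\mathbb E\sum_a\sum_{n<n_a}(b_n+e_n).$$
We conclude with Lemma 2. ∎

**Example 8 (MOSS).** Here $I(s,n)=(s+\phi(n))/n$, with $\phi(n):=\sqrt{n\,(\log(T/(Kn)))^+}$. The assumptions hold with $b_n=\phi(n)/n$ and $e_n=(\phi(n)-\phi(n+1))^+$. The function $\phi$ is unimodal, so $\sum_ne_n\le\max\phi=\sqrt{T/(eK)}$. Also $\sum_nb_n\le\int_0^{T/K}\phi(x)x^{-1}dx=\sqrt{2\pi T/K}$. Hence
$$\mathbb E\,{\rm Sw}(T)\le12\sqrt{KT}/\kappa.$$
Audibert and Bubeck (2009) prove that $\mathbb E\,{\rm Reg}(T)\le49\sqrt{KT}$. The expected loss of MOSS with switching costs is therefore at most $(49+12c/\kappa)\sqrt{KT}$. For fixed $c$ and $\kappa$, this is the minimax rate.

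**Example 9 (KL-UCB).** For a level $\ell>0$ such as $\log T$, let $I(s,n):=\max\{y\le1:n\,{\rm kl}(s/n,y)\le\ell\}$, where ${\rm kl}$ is the Bernoulli divergence. Extend it by $s/n$ for $s>n$, so that (A1) holds. Pinsker's inequality gives (A3) with $b_n=\sqrt{\ell/(2n)}$.

Condition (A2) holds with $e_n=0$. This is immediate when $s/n\ge y$. When $s/n<y\le I(s,n)$, convexity gives
$$(n+1)\,{\rm kl}\Big(\frac{s+y}{n+1},y\Big)\le n\,{\rm kl}\Big(\frac sn,y\Big)\le\ell.$$
Hence $\mathbb E\,{\rm Sw}(T)\le(5+3\sqrt\ell)\sqrt{KT}/\kappa$.

## 6 Linear and Kernel Bandits

In a linear bandit, each observation moves all the indexes at once, and there may be infinitely many actions. Noise still limits the movement of the algorithm.

Let $\mathcal X$ be a compact subset of the unit ball of a separable Hilbert space, and let $T\ge3$. The action $x_t\in\mathcal X$ yields $R_t=\langle x_t,\theta^*\rangle+\eta_t$, where $\|\theta^*\|\le B$. Given $\mathcal F_t$, the noise $\eta_t$ is centered, $1$-sub-Gaussian, and satisfies $\mathbb E[\eta_t^-|\mathcal F_t]\ge\kappa>0$. Define
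$$V_t:={\rm Id}+\sum_{s<t}x_sx_s^\top,\qquad\theta_t:=V_t^{-1}\sum_{s<t}R_sx_s,\qquad\langle x,z\rangle_t:=\langle x,V_t^{-1}z\rangle,$$
and let $\|\cdot\|_t$ be the associated norm. LinUCB plays a maximizer of
$$U_t(x):=\langle x,\theta_t\rangle+\beta_t\|x\|_t,\qquad\beta_t:=B+\sqrt{\log\det V_t+2\log T}.$$
When $\mathcal X$ is the image of a kernel feature map, this algorithm is GP-UCB.

Let $\gamma\in[1,T]$ be a deterministic upper bound on $\log\det V_{T+1}$, and set $\beta:=B+\sqrt{\gamma+2\log T}$. We say that $\mathcal X$ is *$\delta$-separated* if distinct actions are at distance at least $\delta$, where $0<\delta\le2$.

**Theorem 10.** *There is an absolute constant $C$ such that the following hold.*

1. *For every action set,*
$$\mathbb E\sum_{t=2}^T\|x_t-x_{t-1}\|\le C\sqrt{\beta/\kappa}\,(\gamma T)^{3/4}.$$
2. *If $\mathcal X$ is $\delta$-separated, then $\mathbb E\,{\rm Sw}(T)\le C\gamma\big(\beta T/(\kappa\delta^2)\big)^{2/3}$.*
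3. *If $\mathcal X$ is $\delta$-separated and has $M$ elements, then $\mathbb E\,{\rm Sw}(T)\le CM^3\beta\gamma\sqrt T/(\kappa\delta)$.*

In $\mathbb R^d$, we have $\gamma=O(d\log T)$. For fixed $B$, $\kappa$ and $\delta$, the three bounds are then $\tilde O(dT^{3/4})$, $\tilde O(d^{4/3}T^{2/3})$ and $\tilde O(M^3d^{3/2}\sqrt T)$. For the squared exponential kernel on a compact subset of $\mathbb R^d$, $\gamma$ is polylogarithmic in $T$ (Srinivas et al., 2010), and the feature distance is equivalent to the Euclidean one. So GP-UCB travels a Euclidean distance $\tilde O(T^{3/4})$ in expectation.

The proof is in Appendix C. Item 3 applies Theorem 1 to each pair of actions. Items 1 and 2 avoid summing over pairs by tracking the largest index among the actions of width at most $w$. As in Tanaka's formula for local time, changes of maximizer push this maximum upwards on average. The maximum stays within $O(\beta w)$ of the optimal mean, and its total downward drift is $O(\beta\gamma w)$. This limits the total push, and hence the movement.

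## 7 Conclusion and Further Work

With noisy rewards, the confidence widths that bound the regret of an optimistic index policy also bound its number of switches. For UCB, this gives the exact order on every instance.

The linear case is less complete. We do not know whether the exponents $3/4$ and $2/3$ in Theorem 10 are tight. In particular, it is open whether LinUCB has path length $\tilde O({\rm poly}(d)\sqrt T)$ on every action set. Another question is whether reward noise can replace episodes in optimistic algorithms for average-reward reinforcement learning.

## Appendix A. The Lower Bound for UCB: Proof of Theorem 5

All asymptotic statements in Steps 1–3 hold almost surely.

**(STEP 1)** We first find the visit rates. The argument is standard; see Boone (2023) for two distinct means and Kalvit and Zeevi (2021) for ties.

An arm pulled finitely often would have an index of order $\beta_t$, while an arm pulled infinitely often has index $o(\beta_t)$. So all arms are pulled infinitely often. The law of the iterated logarithm then gives
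$$I_a(t)=\mu_a+(1+o(1))\,\beta_t/\sqrt{N_a(t)}.\tag{2}$$

Compare the indexes at the last pull of $a$ before $t$. If $a$ and $b$ are optimal, (2) gives $N_a(t)\le(1+o(1))N_b(t)$. If $a$ is suboptimal, it gives $N_a(t)\le(1+o(1))\beta_t^2/\Delta_a^2$. Optimal arms therefore have counts equivalent to $t/m$.

Some optimal arm is pulled at a round $s\in[t-O(\log t),t]$. At that round, $I_a(s)\le\mu_1+o(1)$, which gives the matching lower bound on the count of a suboptimal arm $a$. Hence $N_a(t)\sim\bar n_a(t)$ and $I_a(t)\to\mu_1$ for every $a$.

**(STEP 2)** Fix $a\ge2$. Let $\mathcal O$ be the set of optimal arms other than $a$, which contains arm $1$, and define
$$D_t:=I_a(t)-\max_{b\in\mathcal O}I_b(t).$$
Write $n:=n_a$ and $u:=\beta_T/\sqrt n$. Let $t_0$ be the first round with $N_a(t_0)=\lceil n/2\rceil$. By Step 1, $t_0\sim T/2$ if $a$ is optimal, and $\log t_0\sim\frac12\log T$ otherwise. In both cases:

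- $\beta_{t_0}\ge(1-o(1))\beta_T/\sqrt2$;
- every arm of $\mathcal O\cup\{a\}$ has count at least $(1/2-o(1))n$ at $t_0$;
- $D_{t_0}=o(u)$.

Split the change of $D$ at a round $t\in[t_0,T]$ into a *pull effect*, computed with $\beta_t$ held fixed, and a *clock effect*, due to replacing $\beta_t$ by $\beta_{t+1}$. As $t_0\ge n/2$, each clock effect is $O(n^{-3/2}\beta_T^{-1})=o(u/n)$.

Rewards are nonnegative, so a pull of arm $b$ lowers its index by at most $I_b(t)/N_b(t)$. For $b\in\mathcal O\cup\{a\}$, this is at most $\lambda:=(2\mu_1+o(1))/n$. Pulls of other arms have no pull effect on $D$.

Let $\Sigma$ be the sum of the pull effects of arm $a$ over $[t_0,T]$. The changes of its empirical mean telescope to $o(u)$. Therefore
$$\Sigma\le o(u)-\beta_{t_0}\big(\lceil n/2\rceil^{-1/2}-n^{-1/2}\big)\le-\big(1-2^{-1/2}-o(1)\big)u.\tag{3}$$

**(STEP 3)** Among the rounds of $[t_0,T]$, keep those at which an arm of $\mathcal O\cup\{a\}$ is pulled. Let $k$ be the number of maximal strings of $a$'s in this subsequence.

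Consider a string that ends at round $q$ and is preceded by a pull of $\mathcal O$ at round $p$. We have $D_p\le0$, and the pull at $p$ raises $D$ by at most $\lambda$. We also have $D_q\ge0$, so $D\ge-\lambda$ just after the pull at $q$. The pull effects of the string thus sum to at least $-2\lambda-(q-p)\,o(u/n)$. If the first string has no preceding round $p$, start from $t_0$ instead, at an extra cost $|D_{t_0}|=o(u)$.

The intervals $[p,q]$ are disjoint. Apart from their first rounds, they contain only pulls of $a$ and of suboptimal arms. Their total length is therefore $O(n+\log T)=O(n)$, and $\Sigma\ge-2k\lambda-o(u)$. Together with (3), this gives
$$k\ge\frac{\sqrt2-1-o(1)}{4\mu_1}\sqrt{n\log T}.$$
Every string but the first begins with a switch to $a$. Since $(\sqrt2-1)/4>1/10$, summing over $a\ge2$ proves the almost sure bound.

**(STEP 4)** Fatou's lemma gives the lower bound in expectation. For the upper bound, apply Theorem 3 with $\mathbb En_a\le(4+o(1))\bar n_a(T)$. This inequality follows from Auer et al. (2002) for suboptimal arms, and from Step 1 and bounded convergence for optimal arms. ∎

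## Appendix B. Thompson Sampling: Proof of Proposition 6

**(STEP 1)** Draw the reward sequences of both arms in advance. Let $\mu$ be the common mean and $z_{a,n}:=\sqrt n(\hat\mu_{a,n}-\mu)$. Let $E$ be the event that
$$z_{a,n}^2\le5+\tfrac18\log(T/n)\quad\text{for both arms and all }n\le T.$$
By Hoeffding's maximal inequality, a given arm violates this on the range $2^{-j-1}T<n\le2^{-j}T$ with probability at most $2e^{-5}2^{-j/8}$. Summing over $j\ge0$ and both arms gives $\Pr(E)\ge1/2$.

**(STEP 2)** Condition on reward sequences in $E$, so that only the draws of the algorithm remain random. Consider a round $t\ge3$ at which the smaller count is $n$. Each arm is chosen with probability at least $\Phi(-y)$, where $\Phi$ is the normal distribution function and $y:=|z_{1,N_1(t)}|+|z_{2,N_2(t)}|$.

We have $y^2\le20+\frac12\log(T/n)$ and $\Phi(-y)\ge e^{-y^2-1}/\sqrt{2\pi}$. So each arm is chosen with probability at least $c_1\sqrt{n/T}$, for an absolute constant $c_1>0$.

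The smaller count exceeds $n$ after at most two pulls of a least sampled arm. It therefore equals $n$ during at most $2\sqrt{T/n}/c_1$ rounds in expectation. With $\epsilon:=(c_1/16)^2$, it is at most $\epsilon T$ during at most $T/4$ rounds in expectation. Every other round $t\ge3$ is a switch with conditional probability at least $c_1\sqrt\epsilon$. Thus $\mathbb E\,{\rm Sw}(T)\ge\frac12c_1\sqrt\epsilon\,(3T/4-2)$. ∎

## Appendix C. Analysis of LinUCB

### C.1 Preliminaries: One Step of the Index

Let $\mu^*:=\max_{x\in\mathcal X}\langle x,\theta^*\rangle$ and $w_t:=\|x_t\|_t\le1$. Since $\log\det V_{T+1}=\sum_{t\le T}\log(1+w_t^2)$, we have $\sum_{t\le T}w_t^2\le2\gamma$. The assumptions on the noise imply $\mathbb E[\eta_t^2|\mathcal F_t]\le1$, $\kappa\le1/2$ and $\mathbb E[\eta_t^+|\mathcal F_t]\ge\kappa$.

We use the confidence bound of Abbasi-Yadkori et al. (2011, Theorem 2), extended to separable Hilbert spaces by Abbasi-Yadkori (2012). For each $y>0$, with probability at least $1-e^{-y}$,
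$$\|\theta_t-\theta^*\|_{V_t}\le B+\sqrt{\log\det V_t+2y}\quad\text{for all }t.$$
It has two consequences.

- Taking $y=\log T$, the events $\Omega_t:=\{\forall s\le t:U_s(x_s)\ge\mu^*\}\in\mathcal F_t$ satisfy $\Pr(\Omega_T)\ge1-1/T$.
- Integrating over $y$, the variable $\beta^*:=\max_{t\le T+1}\|\theta_t-\theta^*\|_{V_t}$ satisfies $\mathbb E\beta^*\le B+\sqrt{\gamma+2}\le\beta$.

The Sherman–Morrison formula gives
$$\|x\|_{t+1}^2=\|x\|_t^2-\frac{\langle x,x_t\rangle_t^2}{1+w_t^2},\qquad\theta_{t+1}-\theta_t=\frac{R_t-\langle x_t,\theta_t\rangle}{1+w_t^2}V_t^{-1}x_t.\tag{4}$$
For $t\ge2$, set $\rho_t:=\|x_t-x_{t-1}\|_t$ and $h_t:=\langle x_t-x_{t-1},x_t\rangle_t$. Expanding the square, and using $V_t\preceq T\,{\rm Id}$ for $t\le T$,
$$\rho_t^2=2h_t+\|x_{t-1}\|_t^2-w_t^2,\qquad\|x_t-x_{t-1}\|\le\sqrt T\rho_t.\tag{5}$$

**Lemma 11.** *We have*
$$U_{t+1}(x)-U_t(x)=\frac{\langle x,x_t\rangle_t}{1+w_t^2}\,\eta_t+r_t(x),$$
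*where the function $r_t$ is $\mathcal F_t$-measurable, vanishes at $0$, and is $L_t$-Lipschitz for $\|\cdot\|_t$. The constants $L_t$ are $\mathcal F_t$-measurable and satisfy $\mathbb E\sum_{t\le T}L_t\le6\beta\gamma$.*

**Proof.** Let $f(x):=\|x\|_t-\|x\|_{t+1}$. By (4), the decomposition holds with
$$r_t(x)=\frac{\langle x,x_t\rangle_t\,\langle x_t,\theta^*-\theta_t\rangle}{1+w_t^2}-\beta_tf(x)+(\beta_{t+1}-\beta_t)\|x\|_{t+1}.$$
The first term has Lipschitz constant at most $w_t^2\|\theta_t-\theta^*\|_{V_t}$, and the last at most $\beta_{t+1}-\beta_t$.

For $f$, work in the inner product $\langle\cdot,\cdot\rangle_t$. We have $\|x\|_{t+1}=\|Dx\|_t$, where $D$ multiplies $x_t$ by $b:=(1+w_t^2)^{-1/2}$ and fixes its orthogonal complement. For $x\ne0$,
$$\nabla f(x)=\frac{({\rm Id}-D^2)x}{\|x\|_t}+D^2x\Big(\frac1{\|x\|_t}-\frac1{\|Dx\|_t}\Big).$$
Its norm is at most $(1-b^2)+(1-b)\le\frac32w_t^2$. We may therefore take
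$$L_t:=w_t^2\big(\|\theta_t-\theta^*\|_{V_t}+\tfrac32\beta_t\big)+\beta_{t+1}-\beta_t.$$
These constants sum to at most $2\gamma(\beta^*+\frac32\beta)+\beta$, whose expectation is at most $6\beta\gamma$. ∎

### C.2 Movement at a Given Width

Let $\Lambda:=56\beta\gamma/\kappa$. For $w>0$, let $\mathcal T(w)$ be the set of rounds $2\le t\le T$ with $\max(w_{t-1},w_t)\le w$. Since $\sum_tw_t^2\le2\gamma$, at most $4\gamma/w^2$ of the rounds $2,\dots,T$ lie outside $\mathcal T(w)$.

**Lemma 12.** *For every $w>0$, the sum $H(w):=\sum_{t\in\mathcal T(w)}|h_t|\mathbf 1(\Omega_t)$ satisfies $\mathbb EH(w)\le\Lambda w$.*

**Proof.** **(STEP 1)** The sets $\mathcal Y_t:=\{x\in\mathcal X:\|x\|_t\le w\}$ increase with $t$. Define
$$m_t:=\max\Big(\mu^*,\sup_{x\in\mathcal Y_t}U_t(x)\Big),$$
so that $\mu^*\le m_t\le\mu^*+(\beta^*+\beta)w$. Let $o_t:=m_{t+1}-U_{t+1}(x_t)$ on the event $\Omega_t\cap\{w_t\le w\}$, and $o_t:=0$ elsewhere. Then $o_t\ge0$. We claim that
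$$\mathbb E[m_{t+1}-m_t-o_t\,|\,\mathcal F_t]\ge-wL_t.$$

On the event above, $m_t=U_t(x_t)$, so the left side equals $r_t(x_t)\ge-wL_t$. Elsewhere, use $m_{t+1}\ge\mu^*$, together with
$$\mathbb E[m_{t+1}|\mathcal F_t]\ge\mathbb E[U_{t+1}(x)|\mathcal F_t]\ge U_t(x)-wL_t\quad\text{for }x\in\mathcal Y_t.$$
This proves the claim. Summing it over $t\le T$ gives $\mathbb E\sum_to_t\le2\beta w+6\beta\gamma w\le8\beta\gamma w$.

**(STEP 2)** Suppose that $t\in\mathcal T(w)$ and that $\Omega_t$ holds. This event is $\mathcal F_t$-measurable. Both $x_{t-1}$ and $x_t$ then belong to $\mathcal Y_t$, so
$$o_{t-1}\ge U_t(x_t)-U_t(x_{t-1}),\qquad o_t\ge U_{t+1}(x_{t-1})-U_{t+1}(x_t).$$
Add these inequalities and apply Lemma 11 with $\rho_t\le2w$. We get $o_{t-1}+o_t\ge-h_t\eta_t/(1+w_t^2)-2wL_t$. The left side is also nonnegative, so
$$o_{t-1}+o_t+2wL_t\ge\tfrac12(h_t\eta_t)^-.$$
The right side has conditional expectation at least $\kappa|h_t|/2$. Summing over $t$ gives $\frac\kappa2\mathbb EH(w)\le16\beta\gamma w+12\beta\gamma w$. ∎

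**Lemma 13.** *For $0<w\le2$, we have $\mathbb E\big[\mathbf 1(\Omega_T)\sum_{t\in\mathcal T(w)}\rho_t^2\big]\le9\Lambda w$.*

**Proof.** Work on $\Omega_T$ and set $F_t:=\min(w_t,w)^2$. Each round $2\le t\le T$ falls in one of three cases.

- If $w_{t-1}\le w$ and $w_t\le2w$, then (5) gives $\rho_t^2\le2|h_t|+F_{t-1}-F_t$.
- If $w_{t-1}>w$, then $0\le F_{t-1}-F_t$.
- If $w_{t-1}\le w$ and $w_t>2w$, then $0\le w^2+F_{t-1}-F_t$.

Let $J$ count the rounds of the third case. Summing over all rounds,
$$\sum_{t\in\mathcal T(w)}\rho_t^2\le2H(2w)+w^2(1+J).$$
A round of the third case has $2^jw<w_t\le2^{j+1}w$ for some $j\ge1$, and then $h_t\ge w_t^2-ww_t\ge4^jw^2/2$. Hence
$$J\le\sum_{j\ge1}\frac{2H(2^{j+1}w)}{4^jw^2}.$$
By Lemma 12, this sum has expectation at most $4\Lambda/w$. The total expectation is at most $4\Lambda w+w^2+4\Lambda w\le9\Lambda w$. ∎

### C.3 Proof of Theorem 10

In expectation, the event $\Omega_T^c$ contributes at most $2$ to the path length and at most $1$ to the number of switches. We may therefore work on $\Omega_T$ for items 1 and 2.

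**(STEP 1)** *Item 1.* Let $v:=\sqrt{\gamma/T}\le1$. By Lemma 13 and the Cauchy–Schwarz inequality, the rounds of $\mathcal T(v)$ contribute at most $3\sqrt{\Lambda Tv}$ to the expectation of $\sum_t\rho_t$.

For $j\ge1$, the set $\mathcal T(2^jv)\setminus\mathcal T(2^{j-1}v)$ has at most $16T/4^j$ elements, and it is empty if $2^jv>2$. It contributes at most $12\cdot2^{-j/2}\sqrt{\Lambda Tv}$. The total is at most $32\sqrt{\Lambda Tv}$. By (5), the expected path length is at most $2+32T\sqrt{\Lambda v}$, which proves item 1.

**(STEP 2)** *Item 2.* By (5), every switch has $\rho_t^2\ge\delta^2/T$. For $w\le2$, Lemma 13 gives
$$\mathbb E\,{\rm Sw}(T)\le1+\frac{4\gamma}{w^2}+\frac{9\Lambda Tw}{\delta^2}.$$
Choosing $w=(\gamma\delta^2/(\Lambda T))^{1/3}\le1$ proves item 2.

**(STEP 3)** *Item 3, reduction.* Call a switch at round $t$ *narrowing* if $\|x_t\|_t<\|x_{t-1}\|_t$, and *widening* otherwise. By (4), $\|x\|_{t+1}^2\ge\|x\|_t^2/(1+w_t^2)$, with equality for $x=x_t$. So an action that is at least as wide as $x_t$ remains so after the update.

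Consider an interval of rounds in which all switches are narrowing. By induction, every action played earlier in the interval is at least as wide as the current one. Each switch thus leads to an action not yet played in the interval, and there are at most $M-1$ such switches. If ${\rm Wid}$ counts the widening switches, then ${\rm Sw}(T)\le M(1+{\rm Wid})$.

**(STEP 4)** *Item 3, counting.* Fix distinct actions $x,z$ and a number $\epsilon>0$. Let $\tau$ be the first round with $\|x-z\|_\tau\le\epsilon$. Let $\mathcal P$ and $\mathcal Q$ be the rounds $t\ge\tau$ at which $x$ and $z$ are played, respectively. For $t\ge\tau$, set
$$G_t:=U_t(x)-U_t(z),\qquad\xi_t:=\frac{\langle x-z,x_t\rangle_t}{1+w_t^2}\eta_t,\qquad d_t:=\epsilon L_t.$$
For $t<\tau$, set $G_t:=-1$ and $\xi_t:=d_t:=0$. By Lemma 11, the hypotheses of Theorem 1 hold. Moreover $\mathbb E\sum_t\xi_t^2\le2\gamma\epsilon^2$.

A switch from $z$ to $x$ with $\rho_t\le\epsilon$ is an entry, and it has $\mathbb E[\xi_t^-|\mathcal F_t]\ge\kappa|h_t|/2$. By Theorem 1, the expected sum of $|h_t|$ over these switches is at most $16\beta\gamma\epsilon/\kappa$.

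By (5), a widening switch has $h_t\ge\rho_t^2/2$. The expected number of widening switches from $z$ to $x$ with $\epsilon/2<\rho_t\le\epsilon$ is therefore at most $128\beta\gamma/(\kappa\epsilon)$. Every switch has $\rho_t\ge\delta/\sqrt T$. Summing over $\epsilon=2^j\delta/\sqrt T$ for $j\ge0$, and over all pairs, gives
$$\mathbb E\,{\rm Wid}\le\frac{256M^2\beta\gamma\sqrt T}{\kappa\delta}.$$
Together with Step 3, this proves item 3. ∎
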